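\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rad}{\mathsf{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Wc}{W^{\mathrm{cov}}}
\newcommand{\Wa}{W^{\mathrm{all}}}
\newcommand{\Pc}{\Psi^{\mathrm{cov}}}
\newcommand{\Pa}{\Psi^{\mathrm{all}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Certifying Many LLM Scores at Once:\\
Sharp Replication Laws for Arbitrary Weights, Costs, and Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluation of large language models (LLMs) seldom ends in one equally
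weighted average. It reports several models, slices of a benchmark, or
weighted composites, and its runs differ in cost. We ask how narrow a
confidence set for such a report can be under a hard budget. The set must be
valid for all outcomes, and it is judged on outcomes where the runs of each
task agree. Cheng et al.\ (2026) found the optimal rates for one equally
weighted score with equal costs, with and without full task coverage. We extend
both laws to every family of weighted scores, every norm, arbitrary run costs,
and every error level $\alpha\le1/10$. The optimal width is determined by
Rademacher averages of sets of tasks. With fresh runs, a design fixed in
advance matches a lower bound for all adaptive evaluators up to a universal
constant. With finite pools of runs, the bounds match after the pool sizes are
also rescaled by a universal constant. We remove this rescaling in a regime
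that contains both earlier theorems. As one consequence, simultaneous intervals
for $G$ models can have the same order of width as the interval for one model
when every task is covered and there is at least one repeat per model. When
tasks may be skipped and there is no extra budget, the price of simultaneity on
a large benchmark has order exactly $(\log G)^{1/4}$.
\end{abstract}

\section{Introduction}

Decisions about a large language model (LLM) usually rest on several scores. A
leaderboard compares many models, a report splits a benchmark by topic or
difficulty, and a composite index gives some tasks more weight than others.
Each score is uncertain because outcomes change between runs
\citep{bjarnason2026}. An evaluator with a fixed budget has to decide which
tasks deserve a repeat, and then give intervals that hold for all the scores
together.

\citet{cheng2026} solved this problem for the plain average of $M$ tasks with
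equal costs. They require an interval to be \emph{honest}, that is, valid for
every fixed set of outcomes. They measure its width on \emph{pure cohorts},
where no task has two runs that differ. One run per task gives the exact score
of a pure cohort, so the remaining width is the price of certifying that score.
With $t\le M$ extra runs, their optimal widths are
\begin{equation}\label{eq:old}
 [M(t+1)]^{-1/2}\ \text{ with full task coverage},\qquad
 [M(t+\sqrt M)]^{-1/2}\ \text{ without it}.
\end{equation}
These hold up to constants that depend on the error level $\alpha\le1/12$ and
on the number $L\ge3$ of planned runs per task.

Applying this result to each score separately can be wasteful. Take 100 models,
each with 880 tasks and 220 repeats. A union bound divides $\alpha$ by 100 and
widens every interval. Suppose, however, that none of the 22,000 repeated pairs
disagrees. Then few tasks on the \emph{whole leaderboard} can have mixed
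outcomes, so only a few models can have a large error. The relevant question is
how much error a set of tasks can cause while escaping every repeat. We show
that this question determines the optimal width for every linear report.

The paper contributes three results.
\begin{itemize}
\item We prove replication laws for arbitrary vector weights, norms, run costs,
and pool sizes, with constants that do not depend on the dimension or on
$\alpha\le1/10$ (Theorems~\ref{thm:cov} and~\ref{thm:all}). The lower bounds
hold for adaptive evaluators, and the designs choose every run in advance.
\item For equal costs we reduce the laws to a partition formula. With full task
coverage, split the tasks into $t+1$ blocks so that the mean Rademacher average
of a block is largest. That mean has the order of the optimal width
(Theorem~\ref{thm:partition}). The theorem contains both rates
in~\eqref{eq:old}.
\item We compute sharp rates for leaderboards, families of slices, and weighted
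scores (Section~\ref{sec:examples}). They improve on a union bound by a factor
$\log G$ for $G$ models, and on uniform repeats by a power of $t$ for
power-law weights.
\end{itemize}

\section{Related work}

\paragraph{Replication under a hard budget.}
The closest work is \citet{cheng2026}. We take from it the observation model,
the pure-cohort criterion, the use of disagreements to bound error, and the
idea of skipping tasks to pay for repeats. Our lower bound also follows its
plan of comparing a pure prior with a prior that hides mixed tasks. That proof
treats all tasks alike and uses the fourth moment of a real sum. With unequal
vector weights, the hidden tasks have to be chosen in response to the policy,
and the argument has to work in any norm at probabilities as small as $\alpha$.
Limits on adaptive honest intervals go back to \citet{low1997} and
\citet{cai2004}.

\paragraph{Unequal weights and several scores.}
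Classical allocation rules minimize the variance of one weighted mean
\citep{neyman1934} or control several variances at once \citep{bethel1989}.
\citet{hu2026} learn such an allocation during LLM evaluation, and
\citet{hait2026} compares sequential designs for a weighted target. Simultaneous
guarantees are available for ranks \citep{neuhof2026,khosravi2026}, for
test-time scaling curves \citep{sarkar2026}, and for functionals of the task
success rates when each task has the same number of runs \citep{ye2026}. We
know of no earlier matching bounds for the pure-cohort width under unequal
weights, unequal costs, or more than one score.

\paragraph{Rademacher averages and prices.}
Rademacher averages control mean estimation in general norms
\citep{lugosi2019}. For real weights, our partition quantity is a normalized
form of a norm used by \citet{montgomery1990}. Our linear program is the
concave closure of a set function \citep{calinescu2007}. Its duality with audit
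rates parallels the two definitions of the AnyPrice share in fair division
\citep{babaioff2021}, and we round it to a partition as in welfare maximization
\citep{feige2009}. These tools are known. Our contribution is to show that they
characterize honest width. Table~\ref{tab:nearest} compares the assumptions.

\begin{table}[ht]
\centering\small
\caption{Scope of the earlier replication laws and of the present ones.}
\label{tab:nearest}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
 & \citet{cheng2026}, Theorems 3 and 4 & This paper\\
\midrule
Target & One equally weighted mean & Any weighted scores, in any norm\\
Run costs & Equal & Arbitrary\\
Runs per task & Common fixed $L\ge3$ & Any $L_i\in\{2,3,\dots,\infty\}$\\
Extra budget & $0\le t\le M$ & Any $t\ge0$\\
Constants & Depend on $L$ and $\alpha\le1/12$ &
 Universal for $\alpha\le1/10$, in the width and in finite pool sizes\\
\bottomrule
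\end{tabularx}
\end{table}

\section{Problem setup: measuring several weighted scores}\label{sec:problem}

The tasks are indexed by $[M]=\{1,\dots,M\}$. Task $i$ has a \emph{pool} of
$L_i\in\{2,3,\dots,\infty\}$ runs with binary labels. A finite pool has fixed
labels with mean $\mu_i$. An infinite pool supplies \emph{fresh runs}, which
are independent and have label one with probability $\mu_i$. A cohort specifies
all the pools, and it is pure if every $\mu_i$ is zero or one. Given known
vectors $v_1,\dots,v_M$ in a real normed space, the target is
\[
 \theta=\sum_{i=1}^M\mu_iv_i .
\]
The choice $v_i=1/M$ gives the usual benchmark score. For several scores, let
$v_i$ list the weights of task $i$ and use the maximum norm.

As in \citet{cheng2026}, a run of task $i$ has at most $K_i$ steps and ends at
a decisive event. Its label is one if no event occurs. Each step costs
$c_i/K_i$, so a run costs at most $c_i>0$. A \emph{policy} starts, pauses, and
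resumes runs using a random seed and its past observations. Write
$c(S)=\sum_{i\in S}c_i$. The total cost may never exceed
\[
 B=c([M])+t,\qquad t\ge0 .
\]
The policy \emph{covers every task} if it always observes at least one label
from each pool.

\paragraph{Honesty and width.}
A confidence set $I$ is honest if $\Prb(\theta\in I)\ge1-\alpha$ for every
cohort. The probability is over the seed and any fresh runs. The \emph{width}
of $I$ is its diameter. In the maximum norm this is the length of the longest
of the simultaneous intervals. Define
\[
 \Wa(t)=\inf_{\text{policy},\ \text{honest }I}\ \
 \sup_{\text{pure cohorts}}\E\diam I,
\]
and define $\Wc(t)$ in the same way over policies that cover every task.

Throughout, $0<\alpha\le1/10$ and $p=\log(1/\alpha)>2$. The symbols $\lesssim$,
$\gtrsim$, and $\asymp$ hide universal constants, and subscripts list any
further dependence.

\section{How replication controls joint uncertainty}\label{sec:laws}

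We first measure the error that a set of tasks can hide. We then state the law
for each coverage requirement and simplify it for equal costs. The appendix
contains all proofs.

\subsection{The uncertainty carried by a set of tasks}

Let $\sigma_i$ be independent fair signs. For $a\in\mathbb R^M$ and $r\ge1$,
put
\[
 \Rad_r(a)=\Big(\E\Big\|\sum_i\sigma_ia_iv_i\Big\|^r\Big)^{1/r},\qquad
 \Rad_r(S)=\Rad_r(\ind_S),\qquad \Rad=\Rad_p .
\]
Thus $\Rad(S)$ is the scale of the error, at level $\alpha$, caused by
guessing the tasks in $S$.

An \emph{audit} compares two runs of a task. Suppose that task $i$ of a set
$A$ receives $\pi_i$ audits on average. The largest error that can hide from
about $x$ audits is
\begin{equation}\label{eq:H}
 H_{\pi,A}(x)=\max\{\Rad(a):a\in[0,1]^A,\ \ip{\pi}{a}\le x\},
\end{equation}
where $a$ is zero outside $A$. The best value of $H_{\pi,A}(p)$ under the cost
limit $\ip c\pi\le u$ is within a factor of two of
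\begin{equation}\label{eq:Gamma}
 \Gamma_A(u)=\max\big\{\E\,\Rad(S):\ S\subseteq A\text{ random},\ \
 u\,\Prb(i\in S)\le p\,c_i\text{ for all }i\in A\big\}
\end{equation}
(Lemma~\ref{lem:dual}). This is a linear program over the law of $S$. Its
constraint says that a task is more easily hidden when it is expensive to run.

\subsection{Unequal replication while covering every task}

A finite pool offers another option besides auditing. The evaluator can
\emph{exhaust} it at cost at most $c_iL_i$ and learn $\mu_i$ exactly. For
$\kappa\ge0$, let
\[
 \Pc_\kappa(t)=\min\Big\{\Gamma_{[M]\setminus E}(t):\
 E\subseteq[M],\ \sum_{i\in E}c_iL_i\le\kappa t\Big\}.
\]

\begin{theorem}[Width law with full task coverage]\label{thm:cov}
For all normed spaces, vectors $v_i$, costs $c_i$, pool sizes $L_i$, budgets
$t\ge0$, and levels $0<\alpha\le1/10$,
\[
 \Pc_{10^4}(t)\ \lesssim\ \Wc(t)\ \lesssim\ \Pc_{1/4}(t).
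\]
In particular, $\Wc(t)\asymp\Gamma_{[M]}(t)$ when all runs are fresh. A design
that chooses every run in advance attains the upper bound.
\end{theorem}

The two sides use the same budget and the same $\alpha$. They differ only in
the price of exhausting a finite pool, which amounts to rescaling the $L_i$ by
a universal constant. No single $\kappa$ works on both sides for all instances
(Appendix~\ref{app:partition}).

\subsection{Choosing which tasks to trade for replication}

Without the coverage requirement, the evaluator can pick a set $O$ and skip
about half of it at random. This adds error of order $\Rad(O)$ and frees a
budget of order $c(O)$. Let
\[
 \Pa_\kappa(t)=\min_{O\subseteq[M]}
 \big\{\Rad(O)+\Pc_\kappa\big(t+c(O)\big)\big\}.
\]

\begin{theorem}[Width law with optional task coverage]\label{thm:all}
In the generality of Theorem~\ref{thm:cov},
\[
 \Pa_{10^4}(t)\ \lesssim\ \Wa(t)\ \lesssim\ \Pa_{1/4}(t).
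\]
In particular,
$\Wa(t)\asymp\min_O\{\Rad(O)+\Gamma_{[M]}(t+c(O))\}$ when all runs are fresh.
The upper bound is again attained without adaptive sampling.
\end{theorem}

\paragraph{Why adaptive policies obey the same laws.}
Run any policy on a uniformly random pure cohort. If it skips a set with large
$\Rad$, the unknown labels of that set already force a wide confidence set.
Otherwise its savings are limited, and so are its average numbers $\pi_i$ of
repeats. A maximizer in~\eqref{eq:H} then shows where to hide mixed tasks. We
make each of those tasks mixed or pure by a separate fair coin. Even after the
data are seen, these coins move the target by a Rademacher sum, and an honest
set has to cover that movement (Appendix~\ref{app:lower}).

\subsection{From the general laws to a partition formula}

For equal costs, the linear program can be replaced by two simpler quantities:
\[
 \mathsf P(k)=\max_{S_1,\dots,S_k}\frac1k\sum_{j=1}^k\Rad_1(S_j),
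 \qquad
 \mathsf Q(s)=\min_{|S|=s}\Rad_1(S).
\]
The maximum is over partitions of $[M]$ into $k$ blocks, which may be empty.

\begin{theorem}[Sharp partition law]\label{thm:partition}
Let every $c_i=1$ and let $t\ge0$ be an integer. Suppose that either
\begin{itemize}
\item[(i)] all runs are fresh, or
\item[(ii)] all pools have the same finite size $L\ge2$, all $\|v_i\|$ are
equal, and $M+t\le2ML/3$.
\end{itemize}
Then, with constants that depend only on $\alpha$,
\[
 \Wc(t)\asymp_\alpha\mathsf P(t+1),\qquad
 \Wa(t)\asymp_\alpha\min_{0\le s\le M}\{\mathsf Q(s)+\mathsf P(t+s+1)\}.
\]
\end{theorem}

The budget condition in (ii) holds whenever $L\ge3$ and $t\le M$. For $v_i=1/M$
and $k\le3M$ we have $\mathsf P(k)\asymp(Mk)^{-1/2}$ and
$\mathsf Q(s)\asymp\sqrt s/M$. This recovers Theorems 3 and 4 of
\citet{cheng2026} over their whole range.

\section{Implementing the optimal design}\label{sec:design}

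Choose a set $O$ to thin and a set $E$ to exhaust. Put $A=[M]\setminus E$ and
$u=t+c(O)$, and choose audit rates $\pi\in[0,\infty)^A$. We require
\begin{equation}\label{eq:afford}
 \sum_{i\in E}c_iL_i\le u/4,\qquad \ip c\pi\le u/20 .
\end{equation}
A \emph{draw} is a fresh run or a uniform choice, with replacement, from a
finite pool. The following three steps use independent randomness.

\paragraph{Thin the set $O$.}
List $O$ as $o_1,o_2,\dots$ in order of decreasing cost. Drop $o_1$. From each
complete pair $(o_2,o_3),(o_4,o_5),\dots$, drop one member by a fair coin. Put
$\xi_i=0$ for dropped tasks, $\xi_i=2$ for their partners, and $\xi_i=1$ for
all other tasks. Within pairs, these are the weights of \citet{horvitz1952}.

\paragraph{Estimate the scores.}
For a retained task in $E$, observe its pool and set $\widehat\mu_i=\mu_i$. For
a retained task in $A$, let $\widehat\mu_i$ average
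$n_i=1+\lfloor\pi_i\rfloor$ draws. Set
$\widehat\theta=\sum_i\xi_i\widehat\mu_iv_i$.

\paragraph{Count disagreements.}
Generate independent counts $N_i\sim\operatorname{Poisson}(\pi_i)$ for
$i\in A$, and regenerate them all until $\sum_ic_iN_i\le u/10$. Take $N_i$ new
pairs of draws from task $i$, whether or not it was dropped. Let $d$ be the
total number of pairs that disagree. Report the ball
\begin{equation}\label{eq:ball}
 I=\big\{y:\|y-\widehat\theta\|\le12\,\Rad(O)+8H_{\pi,A}(4d+9p)\big\}.
\end{equation}

\begin{proposition}[One disagreement count certifies all scores]\label{prop:upper}
Under~\eqref{eq:afford}, the design respects the budget and $I$ is honest. It
covers every task if $O$ is empty. On every cohort, with
$\lambda=\sum_{i\in A}2\pi_i\mu_i(1-\mu_i)$,
\[
 \E\diam I\le24\,\Rad(O)+160\,H_{\pi,A}(p+\lambda).
\]
\end{proposition}

Pure cohorts have $\lambda=0$. The bound keeps the same order for all cohorts
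with $\lambda\le p$, so exact agreement is not needed.

\section{Evaluating precision for common reports}\label{sec:examples}

Table~\ref{tab:rates} lists the rates for several reports. In the table and in
the next two subsections, costs are one, the pools have a common size
$3\le L\le\infty$, and $t\le M$ is an integer.

\begin{table}[ht]
\centering\small
\caption{Optimal pure-cohort widths at fixed $\alpha$. The first row is due to
\citet{cheng2026}.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
Report & Every task covered & Tasks may be skipped\\
\midrule
One mean & $[M(t+1)]^{-1/2}$ & $[M(t+\sqrt M)]^{-1/2}$\\
$G$ models, $m\ge\log^3(eG)$ tasks each &
 $[\frac1m\log(1+\frac G{t+1})]^{1/2}$ &
 $[m(\frac tG+\sqrt{m/\log(eG)})]^{-1/2}$\\
Slices of bounded VC dimension & $[M(t+1)]^{-1/2}$ & $[M(t+\sqrt M)]^{-1/2}$\\
All slices & $(t+1)^{-1}$ & $(t+\sqrt M)^{-1}$\\
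\bottomrule
\end{tabular}
\end{table}

\subsection{Leaderboards}

Suppose that $G$ models each have $m$ tasks. Count each model--task pair as a
task, so $M=Gm$. Let $\theta$ list the $G$ mean scores, with the maximum norm.

\begin{corollary}[The price of simultaneous intervals]\label{cor:board}
If $m\ge\log^3(eG)$, then
\[
 \Wc(t)\asymp_\alpha\sqrt{\frac1m\log\Big(1+\frac G{t+1}\Big)},\qquad
 \Wa(t)\asymp_\alpha\frac1{\sqrt{m\big(t/G+\sqrt{m/\log(eG)}\big)}} .
\]
\end{corollary}

With $\tau=t/G\ge1$ repeats per model, the first rate is $(m\tau)^{-1/2}$. This
is the optimal rate for one model alone, however large $G$ is. By comparison,
the Audit interval of \citet{cheng2026} at level $\alpha/G$ has radius of order
$\log(eG)/\sqrt{m\tau}$ on pure cohorts when $\log(eG)\le\tau\le m$.

Skipping tasks behaves differently. At $t=0$ the second rate is
$m^{-3/4}(\log(eG))^{1/4}$. Skipped tasks create real error for many models at
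once, and the agreement of repeats cannot remove that error.

\subsection{Slices of a benchmark}

Let $\mathcal F$ be a family of subsets of $[M]$ that contains $[M]$. The
target lists the contribution $M^{-1}\sum_{i\in T}\mu_i$ of each slice
$T\in\mathcal F$, again with the maximum norm.

\begin{corollary}[Simultaneous slices]\label{cor:slices}
If $\mathcal F$ has Vapnik--Chervonenkis (VC) dimension at most $V$, where
$V\ge1$, then $\Wc(t)$ and $\Wa(t)$ are at least the rates in~\eqref{eq:old}
and at most $\sqrt V$ times those rates, up to constants depending on $\alpha$.
If $\mathcal F$ contains all subsets, then $\Wc(t)\asymp_\alpha(t+1)^{-1}$ and
$\Wa(t)\asymp_\alpha(t+\sqrt M)^{-1}$.
\end{corollary}

For example, sort the tasks by release date. The whole cumulative score curve
can be certified at the same rates as its final value.

\subsection{Unequal weights and costs}

\begin{corollary}[One weighted score]\label{cor:weights}
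Let $v_i=w_i>0$ be real numbers.
\begin{itemize}
\item[(a)] For $u>0$ and $z_i=\min\{1,pc_i/u\}$,
\[
 \Gamma_A(u)\asymp\max\Big\{\sum_{i\in A}z_iw_ig_i:\ 0\le g_i\le1,\
 \sum_{i\in A}z_ig_i^2\le p\Big\}.
\]
\item[(b)] If all runs are fresh and
$p\max_ic_i\le t\le\sum_ic_iw_i^2/\max_iw_i^2$, then
\[
 \Wc(t)\asymp\log(1/\alpha)\Big(\frac1t\sum_ic_iw_i^2\Big)^{1/2}.
\]
Audit rates proportional to $w_i^2$ attain this order.
\item[(c)] Let costs be one and let the weights sum to one with
$w_i\propto i^{-\gamma}$, where $1/2<\gamma<1$. For any pool sizes, all
sufficiently large $M$, and integers $1\le t\le M/10^5$,
\[
 \Wc(t)\asymp_{\alpha,\gamma}M^{\gamma-1}t^{-\gamma},\qquad
 \Wa(0)\asymp_{\alpha,\gamma}M^{-(\gamma+1)/(2\gamma+1)} .
\]
If instead every task is run once and a uniform $t$-subset is run again, every
honest interval has worst-case pure-cohort width
$\gtrsim_\gamma M^{\gamma-1}$.
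\end{itemize}
\end{corollary}

For equal within-task variances, the variance-minimizing allocation is
proportional to $w_i/\sqrt{c_i}$. The audit rates in part (b) follow the
squared weights, and their ratios ignore costs. Part (c) shows that uniform
repeats, which are optimal for equal weights, can lose a factor $t^\gamma$.

\section{Conclusion}

The cost of certifying a linear report is governed by one set function, the
Rademacher average of the task weights. Repeats should be spread so that no set
with a large average escapes them. Skipped tasks should come from a set whose
average is small relative to its cost. These rules attain the replication laws
in every norm, and a single pooled disagreement count keeps the result honest.

The results have limits. Optimality is proved on pure cohorts, and elsewhere we
give only honesty and the bound of Proposition~\ref{prop:upper}. For general
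finite pools, the price of exhausting a pool is determined only up to a
constant factor. Our constants are large, so the ball~\eqref{eq:ball}
establishes rates and is not tuned for practice. Finally, the
program~\eqref{eq:Gamma} has exponential size, and we make no general claim
about solving it efficiently.

\subsection*{Reproducibility statement}
The paper uses no data or simulations. The appendix states each external result
on which the proofs rely.

\clearpage
\appendix
\section*{Appendix}

\section{Rademacher averages and audit rates}\label{app:tools}

\paragraph{Known inequalities.}
For a random vector $Z$, write $\|Z\|_{L_r}=(\E\|Z\|^r)^{1/r}$. If $Z$ is a
finite Rademacher sum with coefficients in a normed space, then
\begin{equation}\label{eq:kahane}
 \|Z\|_{L_r}\le\sqrt{\frac{r-1}{q-1}}\,\|Z\|_{L_q}\quad(1<q\le r),
 \qquad \|Z\|_{L_2}\le\sqrt2\,\|Z\|_{L_1}.
\end{equation}
The first is the Bonami--Borell inequality \citep[Chapter~3]{delapena1999}, and
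the second is due to \citet{latala1994}. For real $w_i\ge0$ and $r\ge2$,
\citet{hitczenko1993} gives
\begin{equation}\label{eq:hitczenko}
 \Big\|\sum_i\sigma_iw_i\Big\|_{L_r}\asymp
 \max\Big\{\sum_iw_ig_i:0\le g_i\le1,\ \sum_ig_i^2\le r\Big\}.
\end{equation}
The maximum is the dual form of
$\inf_{w=w'+w''}\{\|w'\|_1+\sqrt r\|w''\|_2\}$.

The Paley--Zygmund inequality states that
$\Prb(Y\ge x\E Y)\ge(1-x)^2(\E Y)^2/\E Y^2$ for $Y\ge0$ and $0\le x\le1$. Apply
it to $Y=\|Z\|^q$ with $q\ge2$. Since
$\|Z\|_{L_{2q}}\le\sqrt3\|Z\|_{L_q}$ by~\eqref{eq:kahane}, we obtain
\begin{equation}\label{eq:tail}
 \Prb\big(\|Z\|\ge\tfrac12\|Z\|_{L_q}\big)\ge(1-2^{-q})^2\,3^{-q}\ge4^{-q}.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] Each $\Rad_r$ is a seminorm and is nondecreasing in every $|a_i|$.
\item[(b)] For $x>0$ and $y\ge0$,
$H_{\pi,A}(y)\le\max\{1,y/x\}H_{\pi,A}(x)$.
\item[(c)] If $a$ has support $J$, there are $g_i\ge0$, $i\in J$, with
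$\sum_{i\in J}g_i=\Rad(a)$ and $\Rad(a\ind_{J'})\ge\sum_{i\in J'}g_i$ for every
$J'\subseteq J$.
\end{itemize}
\end{lemma}

\begin{proof}
Minkowski's inequality makes $\Rad_r$ a seminorm. It is convex and even in each
coordinate, which gives (a). For (b) with $y>x$, multiply a maximizer for $y$
by $x/y$. For (c), take a linear functional $\phi\le\Rad$ with
$\phi(a)=\Rad(a)$, and put $g_i=\phi(a\ind_{\{i\}})$. Then
$\sum_{J'}g_i\le\Rad(a\ind_{J'})\le\Rad(a)$. The choice $J'=J\setminus\{i\}$
shows that $g_i\ge0$.
\end{proof}

\begin{lemma}[Optimal audit rates]\label{lem:dual}
Every $\pi\in[0,\infty)^A$ with $\ip c\pi\le u$ has
$H_{\pi,A}(p)\ge\Gamma_A(u)/2$. Some such $\pi$ has
$H_{\pi,A}(p)\le2\Gamma_A(u)$.
\end{lemma}

\begin{proof}
Let $S$ be feasible in~\eqref{eq:Gamma}. Then $\E\ip{\pi}{\ind_S}\le p$; if
$u=0$, this holds because $\pi=0$. Lemma~\ref{lem:basic}(b) gives
$\Rad(S)\le(1+\ip{\pi}{\ind_S}/p)H_{\pi,A}(p)$. Taking expectations proves the
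first claim.

Write $\Gamma=\Gamma_A(u)$. If $u=0$, then $\Gamma=\Rad(A)$. If $\Gamma=0$,
then $v_i=0$ for all $i\in A$, since any singleton can receive positive
probability. In both cases take $\pi=0$. Otherwise, linear programming duality
gives $b_0\ge0$ and $b\in[0,\infty)^A$ with
\[
 b_0+\frac pu\ip cb=\Gamma,\qquad
 \Rad(S)\le b_0+\ip b{\ind_S}\quad\text{for all }S\subseteq A .
\]
By convexity, $\Rad(a)\le b_0+\ip ba$ on $[0,1]^A$. Put $\pi=pb/\Gamma$. Then
$\ip c\pi\le u$, and $\ip\pi a\le p$ implies $\Rad(a)\le2\Gamma$.
\end{proof}

\begin{lemma}[Small sets miss a Rademacher sum]\label{lem:miss}
Let $Z=\sum_i\sigma_ib_iv_i$, let $y$ be a fixed vector, and let $I$ be a fixed
set with $\diam I<\Rad(b)/100$. Then
$\Prb(y+Z\notin I)\ge\frac34\sqrt\alpha$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:small}
 \Prb\big(\|Z\|\ge\Rad(b)/200\big)\ge\tfrac32\sqrt\alpha .
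\end{equation}
If $p\le8$, then~\eqref{eq:kahane} gives $\Rad(b)\le4\E\|Z\|$. Paley--Zygmund
with $x=1/50$ bounds the probability below by $0.98^2/2>0.48$, while
$\frac32\sqrt\alpha<0.475$. If $p>8$, put $q=p/4$. Then
$\Rad(b)\le\sqrt7\|Z\|_{L_q}$, and~\eqref{eq:tail} bounds the probability below
by $4^{-p/4}\ge\frac32e^{-p/2}$.

On the event in~\eqref{eq:small}, the points $y+Z$ and $y-Z$ cannot both lie in
$I$. They have the same law, so each lies outside $I$ with probability at least
$\frac34\sqrt\alpha$.
\end{proof}

\section{Upper bounds}\label{app:upper}

We prove Proposition~\ref{prop:upper}, writing $H=H_{\pi,A}$.

\paragraph{Budget.}
The dropped tasks have total cost at least
$c_{o_1}+c_{o_3}+\cdots\ge c(O)/2$. Beyond one run per retained task,
exhausting $E$ costs at most $u/4$, the other estimation draws cost at most
$u/20$, and the audits cost at most $u/5$. The total is at most
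$c([M])-c(O)/2+u/2\le B$. If $O$ is empty, no task is dropped.

\paragraph{Error from thinning.}
For the analysis, define $\widehat\mu_i$ on dropped tasks as well,
independently of the thinning coins. Then
\begin{equation}\label{eq:split}
 \widehat\theta-\theta=\sum_{i\in O}(\xi_i-1)\widehat\mu_iv_i
 +\sum_{i\in A}(\widehat\mu_i-\mu_i)v_i .
\end{equation}
For nonempty $O$, the first sum equals
\[
 -\widehat\mu_{o_1}v_{o_1}+\sum_j\sigma_j\widehat\mu_{o_{2j}}v_{o_{2j}}
 -\sum_j\sigma_j\widehat\mu_{o_{2j+1}}v_{o_{2j+1}},
\]
where $j$ ranges over complete pairs and $\sigma_j$ is the coin of pair $j$.
Given $\widehat\mu$, each of the three terms has $L_p$ norm at most $\Rad(O)$
by Lemma~\ref{lem:basic}(a).

\paragraph{Error from unobserved runs.}
Let $X_{ij}$, $j\le n_i$, be the labels of the estimation draws for $i\in A$.
Let $X'_{ij}$ be independent copies with averages $\widehat\mu_i'$, and put
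$a_i=|\widehat\mu_i-\widehat\mu'_i|\in[0,1]$. The differences
$\widehat\mu_i-\widehat\mu_i'$ are independent and symmetric. By Jensen's
inequality, the second sum in~\eqref{eq:split} therefore has $L_p$ norm at most
$\|\Rad(a)\|_{L_p}$. Moreover,
\[
 \ip\pi a\le\Delta:=\sum_{i\in A}\sum_{j\le n_i}
 \frac{\pi_i}{n_i}\ind\{X_{ij}\ne X'_{ij}\}.
\]
The terms of $\Delta$ are independent and lie in $[0,1]$, and
$\E\Delta=\lambda$. Hence $\E e^\Delta\le e^{(e-1)\lambda}\le e^{2\lambda}$.
Since $y_+^p\le p^pe^y$ for real $y$, we get
$\|(\Delta-2\lambda)_+\|_{L_p}\le p$, so $\|\Delta\|_{L_p}\le x:=2\lambda+p$.
Lemma~\ref{lem:basic}(b) gives $\Rad(a)\le(1+\Delta/x)H(x)$. Thus
$\|\Rad(a)\|_{L_p}\le2H(x)$ and
$\|\widehat\theta-\theta\|_{L_p}\le3\Rad(O)+2H(x)$. By Markov's inequality and
$p>2$,
\begin{equation}\label{eq:dev}
 \Prb\big\{\|\widehat\theta-\theta\|>12\,\Rad(O)+8H(2\lambda+p)\big\}
 \le4^{-p}\le\alpha/2 .
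\end{equation}

\paragraph{The audit.}
Without regeneration, $d$ would be Poisson with mean $\lambda$. It would
satisfy $\E e^{-d}\le e^{-\lambda/2}$, and hence
$\Prb(\lambda>2d+4p)\le e^{-2p}=\alpha^2$. Regeneration conditions on an event
whose probability is at least $1/2$, by Markov's inequality
and~\eqref{eq:afford}. For the actual design, therefore,
\[
 \Prb(\lambda>2d+4p)\le2\alpha^2\le\alpha/2,\qquad \E d\le2\lambda .
\]
Outside this failure event, $2\lambda+p\le4d+9p$. Together with~\eqref{eq:dev},
this proves honesty. Lemma~\ref{lem:basic}(b) also gives
\[
 \E H(4d+9p)\le\Big(1+\frac{8\lambda+9p}{p+\lambda}\Big)H(p+\lambda)
 \le10H(p+\lambda),
\]
which proves Proposition~\ref{prop:upper}.\qed

\paragraph{Upper bounds in Theorems~\ref{thm:cov} and~\ref{thm:all}.}
Take $O$ and $E$ that attain $\Pa_{1/4}(t)$. For full coverage, take $O$ empty
and $E$ attaining $\Pc_{1/4}(t)$. Let $\pi^*$ be the rates of
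Lemma~\ref{lem:dual} for $A$ and $u$, and put $\pi=\pi^*/20$.
Then~\eqref{eq:afford} holds and
$H_{\pi,A}(p)=H_{\pi^*,A}(20p)\le40\,\Gamma_A(u)$. Apply
Proposition~\ref{prop:upper} with $\lambda=0$.\qed

\section{Lower bounds for adaptive policies}\label{app:lower}

\paragraph{Setup.}
Following \citet{cheng2026}, we use only cohorts whose decisive events occur at
the last step. An unfinished run then reveals nothing, and a finished run of
task $i$ costs exactly $c_i$. Under the prior $\Prb_0$, the cohort is pure and
the $\mu_i$ are independent fair bits.

Fix a policy and an honest set $I$. The \emph{transcript} $D$ consists of all
seeds, queries, and answers, so it determines $I$. Let $r_i$ count the distinct
finished runs of task $i$, and let $U=\{i:r_i=0\}$. The budget gives
\begin{equation}\label{eq:account}
 \sum_ic_i(r_i-1)_+\le t+c(U).
\end{equation}
Put $\eta=10^{-4}$.

\begin{proposition}[Lower bound for a given policy]\label{prop:lower}
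For $z>0$, define
\[
 F=\{\Rad(U)\le z\},\qquad \pi_i=\E_0[(r_i-1)_+\ind_F],\qquad
 A=\{i:\pi_i\le\eta L_i\}.
\]
With $\Prb_0$-probability at least $1/10$,
$\diam I\ge(\eta/3200)\min\{z,H_{\pi,A}(p)\}$.
\end{proposition}

We may assume $H_{\pi,A}(p)>0$. The proof has five steps.

\paragraph{Step 1: choosing the hidden tasks.}
We find $\epsilon\in[0,1/2]^A$, with $\epsilon_iL_i$ an integer for every
finite pool, such that
\begin{equation}\label{eq:eps}
 \ip\pi\epsilon\le\eta p,\qquad \Rad(\epsilon)\ge\eta H_{\pi,A}(p)/8 .
\end{equation}
Let $h=H_{\pi,A}(\eta p)$, which is at least $\eta H_{\pi,A}(p)$. Since $\Rad$
is convex, $h$ is attained at a vertex of the polytope in~\eqref{eq:H}. A
vertex has at most one fractional coordinate, so it has the form
$\ind_S+x\ind_{\{j\}}$ with $0\le x<1$. Either $\Rad(S)\ge h/2$ or
$x\|v_j\|\ge h/2$.

In the first case, for $i\in S$ set $\epsilon_i=\lfloor L_i/2\rfloor/L_i$, or
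$\epsilon_i=1/2$ if $L_i=\infty$. These values lie in $[1/3,1/2]$, so
$\Rad(\epsilon)\ge h/6$ and $\ip\pi\epsilon\le\eta p$. In the second case, set
$\epsilon_j=\max\{1,\lfloor xL_j/2\rfloor\}/L_j$, or $\epsilon_j=x/2$ if
$L_j=\infty$. Then $x/4\le\epsilon_j\le\max\{x/2,1/L_j\}\le1/2$. Hence
$\Rad(\epsilon)\ge h/8$, and $\pi_j\epsilon_j\le\max\{\eta p,\eta\}=\eta p$
because $j\in A$. In both cases the remaining coordinates are zero.

\paragraph{Step 2: the alternative prior.}
Let $J$ be the support of $\epsilon$. Under the prior $\Prb_1$, tasks are
independent, and each $i\in J$ has a fair switch $\delta_i\in\{0,1\}$. If
$i\notin J$ or $\delta_i=0$, the task is pure with a fair label. If
$\delta_i=1$, then $\mu_i$ is $\epsilon_i$ or $1-\epsilon_i$ with equal
probability, and a finite pool has its positive labels in uniformly random
positions.

Let $f_i(r)$ be the probability, given $\delta_i=1$, that $r$ specified runs of
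task $i$ agree. Thus $f_i(0)=f_i(1)=1$. For $r\ge1$, symmetry shows that these
runs all have a specified label with probability $f_i(r)/2$. Define
\[
 J'=\{i\in J:r_i\le\max\{1,L_i/4\}\},\qquad
 \Lambda=2^{-|J\setminus J'|}\prod_{i\in J'}f_i(r_i).
\]
Both depend only on $D$. We claim that
\begin{equation}\label{eq:Lambda}
 \Lambda\ge\exp\Big\{-6\sum_{i\in J}\epsilon_i(r_i-1)_+\Big\}.
\end{equation}
Let $2\le r\le L_i/4$, and reveal $r$ runs of the task one at a time. Each has
the minority label with conditional probability at most $4\epsilon_i/3\le2/3$.
(If $\epsilon_i=1/2$, call either label the minority.) Since $1-y\ge e^{-2y}$
on $[0,2/3]$ and $r\le2(r-1)$,
\[
 f_i(r)\ge(1-4\epsilon_i/3)^r\ge e^{-6\epsilon_i(r-1)} .
\]
If $i\in J\setminus J'$, then $L_i$ is finite, $\epsilon_i\ge1/L_i$, and
$r_i-1\ge r_i/2>L_i/8$. Therefore
$e^{-6\epsilon_i(r_i-1)}\le e^{-3/4}<1/2$. This proves~\eqref{eq:Lambda}.

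\paragraph{Step 3: the policy rarely inspects the hidden tasks closely.}
Let
\[
 F'=F\cap\{\Lambda\ge\alpha^{1/50}\}\cap
 \{\Rad(\epsilon\ind_{J'})\ge\Rad(\epsilon)/2\}.
\]
By~\eqref{eq:Lambda}, Markov's inequality, and~\eqref{eq:eps},
\[
 \Prb_0(F,\ \Lambda<\alpha^{1/50})\le300\ip\pi\epsilon/p\le300\eta .
\]
For $i\in J$ with a finite pool,
$\Prb_0(F,\ i\notin J')\le8\pi_i/L_i\le8\eta$. For an infinite pool this
probability is zero. Take the numbers $g_i$ of Lemma~\ref{lem:basic}(c) for
$\epsilon$. Then
$\E_0[\ind_F\sum_{J\setminus J'}g_i]\le8\eta\,\Rad(\epsilon)$. If
$\Rad(\epsilon\ind_{J'})<\Rad(\epsilon)/2$, then
$\sum_{J\setminus J'}g_i>\Rad(\epsilon)/2$. By Markov's inequality, this occurs
together with $F$ with probability at most $16\eta$. Hence
\begin{equation}\label{eq:bad}
 \Prb_0(F\setminus F')\le316\eta<0.032 .
\end{equation}

\paragraph{Step 4: narrow sets fail under the alternative.}
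Put $\omega=\min\{z/200,\Rad(\epsilon)/400\}$. Given its seeds, the policy is a
decision tree. The probability of a leaf is the prior probability that its
finished runs have the recorded labels, and this probability factors over
tasks. Consider a transcript $D$ that is possible under $\Prb_0$. The ratio of
the $\Prb_1$-probability of $(D,\delta)$ to the $\Prb_0$-probability of $D$,
given the seeds, is
\[
 2^{-|J|}\prod_{i\in J:\,\delta_i=1}f_i(r_i).
\]
If $\delta$ vanishes outside $J'$, the ratio is at least
$2^{-|J'|}\Lambda>0$. Let $\nu_D$ be the average, over these $2^{|J'|}$ values
of $\delta$, of the law of $\theta$ given $(D,\delta)$ under $\Prb_1$.
Discarding all other transcripts and switches, honesty gives
\begin{equation}\label{eq:change}
 \alpha\ge\Prb_1(\theta\notin I)\ge\E_0\big[\Lambda\,\nu_D(I^c)\big].
\end{equation}

Given $(D,\delta)$, the tasks are independent, and the law of $\mu_i$ depends
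on $\delta$ only through $\delta_i$. We can therefore sample from $\nu_D$ as
follows. Independently draw $\mu_i^0\in\{0,1\}$ for every task from its
conditional law as a pure task. Independently draw
$\mu_i^1\in\{\epsilon_i,1-\epsilon_i\}$ for every $i\in J'$ from its
conditional law given $\delta_i=1$. Then choose between $\mu_i^0$ and $\mu_i^1$
by a fair coin for each $i\in J'$, and use $\mu_i^0$ elsewhere. Given all the
values $\mu_i^0$ and $\mu_i^1$, the target has the form
\[
 y+\sum_{i\in J'}\sigma_ib_iv_i,\qquad
 |b_i|=|\mu_i^1-\mu_i^0|/2\ge\epsilon_i/2 .
\]
On $F'$ we have $\Rad(b)\ge\Rad(\epsilon)/4$. If also $\diam I<\omega$, then
Lemma~\ref{lem:miss} gives $\nu_D(I^c)\ge\frac34\sqrt\alpha$.
By~\eqref{eq:change} and $\alpha\le1/10$,
\begin{equation}\label{eq:good}
 \Prb_0(F',\ \diam I<\omega)\le\tfrac43\alpha^{0.48}<0.442 .
\end{equation}

\paragraph{Step 5: narrow sets fail when too much is skipped.}
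Under $\Prb_0$ and given $D$, the labels of the tasks in $U$ remain independent
fair bits. Thus $\theta=y+\frac12\sum_{i\in U}\sigma_iv_i$, with $y$ determined
by $D$. On $F^c$ we have $\Rad(\ind_U/2)>z/2$. Lemma~\ref{lem:miss} and honesty
under $\Prb_0$ give
\begin{equation}\label{eq:skip}
 \Prb_0(F^c,\ \diam I<\omega)\le\tfrac43\sqrt\alpha<0.422 .
\end{equation}
Adding \eqref{eq:bad}, \eqref{eq:good}, and~\eqref{eq:skip} shows that
$\Prb_0(\diam I<\omega)<0.9$. With~\eqref{eq:eps}, this proves
Proposition~\ref{prop:lower}.\qed

\paragraph{Lower bounds in Theorems~\ref{thm:cov} and~\ref{thm:all}.}
Let $\Psi=\Pa_{10^4}(t)$, and assume $\Psi>0$. Apply
Proposition~\ref{prop:lower} with $z=\Psi/2$. Let $O$ have the largest cost
among all sets with $\Rad(O)\le z$, and put $u=t+c(O)$. On $F$ we have
$c(U)\le c(O)$, so~\eqref{eq:account} gives $\sum_ic_i\pi_i\le u$. The set
$E=[M]\setminus A$ then satisfies
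\[
 \sum_{i\in E}c_iL_i\le\eta^{-1}\sum_{i\in E}c_i\pi_i\le10^4u .
\]
By the definition of $\Psi$, we have $\Psi\le\Rad(O)+\Gamma_A(u)$, so
$\Gamma_A(u)\ge\Psi/2$. Lemma~\ref{lem:dual} gives $H_{\pi,A}(p)\ge\Psi/4$.
Hence $\E_0\diam I\gtrsim\Psi$, and some pure cohort has at least this expected
width.

For a policy that covers every task, $U$ is always empty. The same argument
applies with $\Psi=\Pc_{10^4}(t)$, with $O$ empty, and with $u=t$.\qed

\section{The partition law}\label{app:partition}

In this section $W$ and $\Psi_\kappa$ refer to either policy class. Note that
$\kappa=0$ forces $E$ to be empty, and that
$W\lesssim\Psi_{1/4}\le\Psi_0$.

\paragraph{Removing the exhausted pools.}
Let $u>0$ and $\sum_Ec_iL_i\le\kappa u$. If $S$ is feasible for
$\Gamma_{[M]}(u)$, then $S\setminus E$ is feasible for
$\Gamma_{[M]\setminus E}(u)$, and
\[
 \E\,\Rad(S\cap E)\le\sum_{i\in E}\frac{pc_i}u\|v_i\|
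 \le\kappa p\max_i\frac{\|v_i\|}{L_i}.
\]
If $u=0$, then $E$ is empty. In every instance, therefore,
\begin{equation}\label{eq:gap}
 \Psi_0(t)\le\Psi_\kappa(t)+\kappa p\max_i\|v_i\|/L_i .
\end{equation}
In case (i) of Theorem~\ref{thm:partition} the last term is zero.

In case (ii) we use the one-label argument of \citet{cheng2026}. Compare the
all-zero cohort with a cohort that has one positive label in a uniformly random
position, with all decisive events at the last step. At most $2ML/3$ runs are
finished. For each seed, the two transcripts thus coincide with probability at
least $1/3$. A set that contains $0$ and has diameter below $\|v_1\|/L$ misses
the second target. Under the all-zero cohort, such a set is therefore reported
with probability at most $3\alpha$. A set without $0$ is reported with
probability at most $\alpha$. Hence $W\ge(1-4\alpha)\|v_1\|/L$.
By~\eqref{eq:gap} and Theorems~\ref{thm:cov} and~\ref{thm:all},
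$W\asymp_\alpha\Psi_0$ in both cases.

\paragraph{Rounding to a partition.}
By~\eqref{eq:kahane}, $\Rad_1\le\Rad\le\sqrt{2p}\,\Rad_1$. It remains to show
that $\Gamma_{[M]}(u)\asymp_\alpha\mathsf P(u+1)$ for integers $u\ge0$. A
uniformly random block of a partition into $u+1$ blocks is feasible
in~\eqref{eq:Gamma}, so $\Gamma_{[M]}(u)\ge\mathsf P(u+1)$.

Conversely, take independent copies $S_1,\dots,S_{u+1}$ of an optimal random
set. Assign each task in their union to a uniformly chosen copy that contains
it. This gives disjoint sets $S_j'\subseteq S_j$. Given $S_j$ and $i\in S_j$,
the expected number of other copies containing $i$ is at most $p$. By Jensen's
inequality, $\Prb(i\in S_j'\mid S_j)\ge1/(1+p)$. Convexity and
Lemma~\ref{lem:basic}(a) then give
$\E[\Rad_1(S'_j)\mid S_j]\ge\Rad_1(S_j)/(1+p)$. Adding the unassigned tasks to
$S'_1$ produces a partition and does not decrease any value. Hence
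\[
 \mathsf P(u+1)\ge\frac{\Gamma_{[M]}(u)}{(1+p)\sqrt{2p}},
\]
which proves Theorem~\ref{thm:partition}.\qed

\paragraph{Why the general theorems use two values of $\kappa$.}
Take one task with $v_1=c_1=1$, $L_1=10$, and $t=8$. Observe nine distinct
uniformly chosen runs. Report their common label if they agree, and report
$[0,1]$ otherwise. This is honest at $\alpha=1/10$, so $\Wc(8)=0$ at that
level. At $\alpha=1/12$, the one-label argument with $1/10$ in place of $1/3$
gives $\Wc(8)\ge(1-11\alpha)/10>0$. Whether $\Pc_\kappa(8)$ vanishes does not
depend on $\alpha$, so no single $\kappa$ describes both levels.

\section{Rates for common reports}\label{app:examples}

In the first two proofs, Theorem~\ref{thm:partition} applies, and it involves
$\mathsf P(k)$ only for $k\le3M$.

\subsection{Proof of Corollary~\ref{cor:board}}

Put $\ell=\log(eG)$. Suppose that $S$ contains $n_g$ tasks of model $g$. Then
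$m\Rad_1(S)=\E\max_g|Z_g|$, where the $Z_g$ are independent sums of $n_g$
signs. For $r\ge2$,~\eqref{eq:kahane} and $n_g\le m$ give
\begin{equation}\label{eq:maxup}
 m\Rad_1(S)\le\sqrt r\Big(\sum_gn_g^{r/2}\Big)^{1/r}
 \le\sqrt{rm}\,(|S|/m)^{1/r}.
\end{equation}
If $j\ge1$ of the models have $n_g\ge n>0$, then
\begin{equation}\label{eq:maxlow}
 m\Rad_1(S)\gtrsim\min\{n,\sqrt{n\log(ej)}\}.
\end{equation}
To see this, take $q=2+\log_4j$. By~\eqref{eq:hitczenko}, each of these sums
has $L_q$ norm $\gtrsim\min\{n,\sqrt{nq}\}$. By~\eqref{eq:tail}, each reaches
half its $L_q$ norm in absolute value with probability at least $1/(16j)$. At
least one does so with probability at least $1-e^{-1/16}$.

\paragraph{Full task coverage.}
By~\eqref{eq:maxup} and concavity, $\mathsf P(k)\le\sqrt{r/m}\,(G/k)^{1/r}$.
Take $r=2$ for $k\ge G$ and $r=2+\log(G/k)$ for $k<G$. This gives the upper
bound in
\begin{equation}\label{eq:Pboard}
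 \mathsf P(k)\asymp\sqrt{\log(1+G/k)/m},\qquad1\le k\le3M .
\end{equation}
For the lower bound with $k\le G$, give each block at least
$\lfloor G/k\rfloor$ whole models, and use~\eqref{eq:maxlow} with $m\ge\ell$.
For $G<k\le3M$, put $h=\min\{m,\lfloor k/G\rfloor\}\ge k/(3G)$. Cut each model
into $h$ blocks of at least $m/(2h)$ tasks. These $Gh\le k$ blocks give
$\mathsf P(k)\gtrsim(Gh/k)(mh)^{-1/2}\gtrsim\sqrt{G/(km)}$. This
proves~\eqref{eq:Pboard} and the first rate.

\paragraph{Skipped tasks.}
Let $n=\lceil\sqrt{m/\ell}\rceil$. Then $\ell\le n\le m$ and $n^2\ell\asymp m$.
We claim that
\begin{equation}\label{eq:Qboard}
 \mathsf Q(Gn)\asymp\sqrt{n\ell}/m\asymp(mn)^{-1/2}.
\end{equation}
For the upper bound, take $n$ tasks from each model and use the first
inequality of~\eqref{eq:maxup} with $r=1+\ell$. For the lower bound, take any
$S$ of size $Gn$ and order the models so that $n_1\ge\dots\ge n_G$. Since
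$\sum_{j\le G}j^{-1/2}\le2\sqrt G$, some $j$ has $n_j\ge\frac n2\sqrt{G/j}$.
Also
\[
 \ell\le\{1+\log(G/j)\}\log(ej)\le2\sqrt{G/j}\,\log(ej).
\]
Thus~\eqref{eq:maxlow} gives
$m\Rad_1(S)\gtrsim\min\{n,\sqrt{n\ell}\}=\sqrt{n\ell}$, which
proves~\eqref{eq:Qboard}.

Put $\rho=[m(t/G+n)]^{-1/2}$. If $s\le Gn$, then
$\mathsf P(t+s+1)\gtrsim\rho$ by~\eqref{eq:Pboard}. If $s\ge Gn$, then
$\mathsf Q(s)\ge\mathsf Q(Gn)\gtrsim\rho$. Conversely, take $s=0$ when
$t\ge Gn$ and $s=Gn$ otherwise. Then
$\mathsf Q(s)+\mathsf P(t+s+1)\lesssim\rho$. This proves the second rate.\qed

\subsection{Proof of Corollary~\ref{cor:slices}}

Here $v_i=M^{-1}(\ind\{i\in T\})_{T\in\mathcal F}$, so $\|v_i\|=1/M$. We have
\[
 \sqrt{|S|}/M\lesssim\Rad_1(S)\lesssim\sqrt{V|S|}/M .
\]
The lower bound comes from the slice $[M]$ and~\eqref{eq:kahane}. The upper
bound is Dudley's bound on the Rademacher average of a VC class
\citep[Section~8.3]{vershynin2018}. Balanced partitions and concavity give
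$(Mk)^{-1/2}\lesssim\mathsf P(k)\lesssim\sqrt V(Mk)^{-1/2}$ for $k\le3M$. For
the family of all subsets, $|S|/(2M)\le\Rad_1(S)\le|S|/M$, so
$\mathsf P(k)\asymp1/k$ and $\mathsf Q(s)\asymp s/M$.

These bounds give the rates with full coverage. The other rates follow from
\[
 \min_{0\le s\le M}\Big\{\Big(\frac sM\Big)^\beta+(t+s+1)^{-\beta}\Big\}
 \asymp(t+\sqrt M)^{-\beta},\qquad\beta\in\{\tfrac12,1\}.
\]
For the lower bound, use the first term if $s>\sqrt M$ and the second
otherwise. For the upper bound, take $s=0$ if $t\ge\sqrt M$ and
$s=\lceil\sqrt M\rceil$ otherwise.\qed

\subsection{Proof of Corollary~\ref{cor:weights}}

\paragraph{Part (a).}
Let $S$ be feasible in~\eqref{eq:Gamma}, so that $\Prb(i\in S)\le z_i$. Let
$g^S$ attain the maximum in~\eqref{eq:hitczenko} for the weights in $S$ and
$r=p$, with $g^S_i=0$ outside $S$. Put $g_i=\E g_i^S/z_i\in[0,1]$. By
Cauchy--Schwarz, $z_ig_i^2\le\E(g_i^S)^2$. Hence $g$ is feasible in (a), and
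$\E\,\Rad(S)\lesssim\sum_iz_iw_ig_i$.

Conversely, let $g$ be feasible in (a). Include each $i\in A$ in $S$
independently with probability $z_i$, and put $Y=\sum_{i\in S}g_i^2$. The
vector $g\ind_S/\sqrt{1+Y/p}$ is feasible in~\eqref{eq:hitczenko}. Since
$\E[Y\mid i\in S]\le1+p\le2p$, Jensen's inequality gives
\[
 \E\,\Rad(S)\gtrsim\sum_iz_iw_ig_i\,\E\big[(1+Y/p)^{-1/2}\mid i\in S\big]
 \ge3^{-1/2}\sum_iz_iw_ig_i .
\]

\paragraph{Part (b).}
Put $\Sigma=\sum_ic_iw_i^2$. Here $z_i=pc_i/t$, so the quadratic constraint in
(a) is $\sum_ic_ig_i^2\le t$. By Cauchy--Schwarz, the maximum is at most
$p\sqrt{\Sigma/t}$. It is attained at $g_i=w_i\sqrt{t/\Sigma}\le1$.
Theorem~\ref{thm:cov} gives the rate. For $\pi_i=tw_i^2/(20\Sigma)$ and
$a\in[0,1]^M$,~\eqref{eq:kahane} gives
$\Rad(a)^2\le p\sum_ia_iw_i^2=20p\ip\pi a\Sigma/t$. Thus
$H_{\pi,[M]}(p)\lesssim p\sqrt{\Sigma/t}$, and Proposition~\ref{prop:upper}
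applies.

\paragraph{Part (c).}
Constants in this part may depend on $\alpha$ and $\gamma$. We work with
$w_i=i^{-\gamma}$ and divide by $\sum_ii^{-\gamma}\asymp M^{1-\gamma}$ at the
end. Let $1\le k\le M/10^5$ be an integer. If $S$ is feasible for
$\Gamma_{[M]}(k)$, then the triangle inequality,~\eqref{eq:kahane}, and
Jensen's inequality give
\begin{equation}\label{eq:zipfup}
 \E\,\Rad(S)\le\frac pk\sum_{i\le k}i^{-\gamma}
 +\Big(\frac{p^2}k\sum_{i>k}i^{-2\gamma}\Big)^{1/2}\lesssim k^{-\gamma}.
\end{equation}
Now let $0\le u\le k$ and $|E|\le10^4k$. Among the first $10^5k$ tasks, choose
$k$ outside $E$. A uniformly random singleton among them is feasible
in~\eqref{eq:Gamma}, so
\begin{equation}\label{eq:zipflow}
 \Gamma_{[M]\setminus E}(u)\gtrsim k^{-\gamma}.
\end{equation}
Taking $k=t$ in these two bounds and applying Theorem~\ref{thm:cov} gives the
first rate.

For the second rate, take $k=\lceil M^{2\gamma/(2\gamma+1)}\rceil$. Then
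$\sqrt kM^{-\gamma}\asymp k^{-\gamma}$, and $k\le M/10^5$ for large $M$.
Choosing the last $k$ tasks as $O$ and using~\eqref{eq:zipfup} gives
$\Pa_{1/4}(0)\lesssim k^{-\gamma}$. Every $O$ with $|O|\ge k$ has
$\Rad(O)\ge\Rad_2(O)\ge\sqrt kM^{-\gamma}$. If $|O|<k$,
then~\eqref{eq:zipflow} applies with $u=|O|$. Hence
$\Pa_{10^4}(0)\gtrsim k^{-\gamma}$. After normalization,
Theorem~\ref{thm:all} gives
$\Wa(0)\asymp M^{\gamma-1}k^{-\gamma}\asymp M^{-(\gamma+1)/(2\gamma+1)}$.

Finally, the uniform design has $\pi_i=t/M\le\eta$ in
Proposition~\ref{prop:lower}, for every $z$. Thus $A=[M]$ and
$H_{\pi,A}(p)\ge w_1$. Taking $z=w_1$ and normalizing proves the last
claim.\qed

\end{document}
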